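# THE PRICE OF POOLING INTERRUPTED PARALLEL RUNS IN ONLINE DERIVATIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On one processor, a finite-difference estimator can keep the optimal error rate without knowing its simulation budget. We ask what happens when $P$ processors simulate without communicating, are interrupted separately, and then pool their outputs. We assume Gaussian noise, a worst-case bound on the bias, and interruptions that are independent of the outputs. For central differences and large budgets, matching the known-budget accuracy takes $(4/27+o(1))\log P$ times as many replications. The factor falls to $(4/27+o(1))\log\log P$ if the ranking of the processors by completed work is known beforehand. These constants are sharp for equal-tailed confidence intervals among all adaptive and nonlinear procedures, and for mean square error among linear ones. We also characterize when the factor stays bounded, for sets of workloads closed under addition, and find its value when processors report their progress at geometrically spaced counts.

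## 1 INTRODUCTION

Let $Y(x)$ be an unbiased simulation output for a performance measure $f(x)$, and suppose that we want $\theta=f'(x_0)$. One replication of the central or the forward finite-difference scheme returns

$$\frac{Y(x_0+\delta)-Y(x_0-\delta)}{2\delta}\qquad\text{or}\qquad\frac{Y(x_0+\delta)-Y(x_0)}{\delta}.\tag{1}$$

With $N$ replications, the best perturbation $\delta$ has order $N^{-1/6}$ or $N^{-1/4}$, respectively. Duplay, Lam, and Zhang (2018) point out that variable runtimes and interruptions can make $N$ unknown. They show that a recursive average, whose $i$-th perturbation is tuned as if the budget were $i$, retains the optimal order of the mean square error (MSE).

This works because, on one processor, the index of a typical replication is within a constant factor of the final budget. Suppose now that the job is sent to $P$ processors, each of which may be slow or may be preempted. A processor at its $i$-th replication cannot tell whether the total will be near $i$ or near $Pi$, and a perturbation cannot be changed after it has been simulated. Can online runs still be pooled at the optimal rate, uniformly in $P$?

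Our main contribution is to show that they cannot, and to compute the loss. We call the *price* the factor by which the number of replications must be multiplied to match the best known-budget accuracy. Table 1 gives its value for central differences. For the forward quotient, $4/27$ becomes $3/16$ and $P^{1/3}$ becomes $P^{1/2}$.

Table 1: Leading term of the price for central differences.

| Setting | Price |
|---|---|
| Arbitrary workloads, no communication | $\frac4{27}\log P$ |
| Ranking of the workloads known | $\frac4{27}\log\log P$ |
| Workloads within a factor $H$ of each other | $\frac4{27}\log\min\{H,P\}$ |
| Arbitrary workloads, progress reported at counts $1,H,H^2,\dots$ | $\frac4{27}\log\min\{H,P\}$ |
| Arbitrary workloads, averaging one optimally tuned recursion per processor | $\Theta(P^{1/3})$ |

The first three rows follow from two general bounds, stated in terms of how well one allocation of work overlaps all the possible ones. One deterministic linear algorithm attains the first four rows. The matching lower bounds assume Gaussian noise. They allow shared randomness, adaptation of each processor to its own outputs, and arbitrary pooling. In these four rows the constant is sharp for confidence intervals among all procedures and for MSE among linear procedures, and the order is sharp for MSE among all procedures.

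Sequentially tuned perturbations go back to Glynn and Whitt (1992). For one stream of replications, Lam, Zhang, and Zhang (2023) optimize the weights and show that the central recursion, with its best power-law tuning, has 1.08 times the conventional MSE. For a known budget, Lam, Li, and Zhang (2021) prove that central differences are minimax among linear estimators and within a constant factor among all estimators, and Li, Lam, and Peng (2026) tune the perturbation by a pilot. Parallel replication has been studied with regard to the bias caused by a deadline (Glynn and Heidelberger 1991) and to completion times (Wang, Blanchet, and Glynn 2024). In distributed regression, local estimators are tuned to a known total sample size (Zhang, Duchi, and Wainwright 2015). To our knowledge, the cost of not knowing the total has not been determined for finite differences.

The closest idea comes from distributed search. Feinerman et al. (2012) show that non-communicating agents searching the plane lose slightly more than a logarithmic factor if they do not know their number. Their lower bound adds up the effort that one agent owes to each possible group size, and the last step of our Lemma 3 does the same. What we add to that idea is an exact constant against adaptive sampling, and the dependence on the set of possible workloads. Our truncated weights and least favorable pairs are of the kind used in minimax linear estimation (Sacks and Ylvisaker 1978; Donoho 1994). For central differences the same pair appears in Lam, Li, and Zhang (2021).

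We treat a scalar parameter and interruptions that do not depend on the outputs. Prices are worst-case quantities, defined as $N\to\infty$ for fixed $P$. Table 1 gives their leading terms as $P$ or $\min\{H,P\}$ grows, and lower-order terms can matter for moderate $P$.

Section 2 describes the algorithm, Section 3 proves the general bounds, and Section 4 derives Table 1.

## 2 PROCEDURE

We index a replication by the order $u$ of its bias and write $Z(u)$ for its output. For the central quotient in (1), set $u=\delta^2$ and $a=1$. For the forward quotient, set $u=\delta$ and $a=2$. In both cases the variance has order $u^{-a}$. Everything below holds for any $a>0$. Put

$$m=a+2,\qquad c_a=\frac{2(a+1)a^{a+1}}{m^m},$$

so that $c_1=4/27$ and $c_2=3/16$.

Processor $j$ completes $n_j\ge0$ replications. We call $n=(n_1,\dots,n_P)$ the *profile* and write $N=|n|=\sum_jn_j$. Given $d,\kappa>0$, we aim to match the traditional estimator that averages $R=N/\kappa$ replications at $u^*=dR^{-1/m}$.

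Before its $i$-th replication, processor $j$ forms a guess $T_{ji}>0$ of $N$, nondecreasing in $i$ and independent of the outputs. It then cycles through the perturbations suited to totals between $T_{ji}$ and $WT_{ji}$, where $W\ge1$. For arbitrary workloads we will take $T_{ji}=i$ and $W$ proportional to $P$.

The perturbations lie on a grid $u=\rho^s$, where $\rho\in(0,1)$ and the integer $s$ is the *level*. Choose an integer $D\ge1$, and define weights that sum to one by

$$w_l\propto\rho^{al}(1-\rho^l),\qquad l=1,\dots,D.$$

Set

$$\tau=\log\frac1\rho,\qquad \mu=\sum_lw_l\rho^l,\qquad \nu=\sum_lw_l^2\rho^{-al},\qquad L=\Big\lceil\frac{\log W}{m\tau}\Big\rceil+D.$$

For $x>0$, let $s(x)$ be the least integer $s$ with $\mu\rho^s\le d(x/\kappa)^{-1/m}$.

**Algorithm 1** Cyclic finite-difference on $P$ processors.

1. **Inputs:** $\rho,D,W,d,\kappa$ and a rule for the guesses.
2. **On each processor** $j$, for $i=1,2,\dots$ until interruption:
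   - find the level $s\in\{s(T_{ji})+1,\dots,s(T_{ji})+L\}$ with $s\equiv i\pmod L$;
   - simulate $Z(\rho^s)$ and update the local count and sum for level $s$.
3. **Pool:** compute $N$ and the average $\bar Z_s$ of all outputs at each level $s$ (zero if there are none).
4. **Output:** $\hat\theta=\sum_{l=1}^Dw_l\bar Z_{s(N)+l}$.

## 3 THEORETICAL GUARANTEES AND ANALYSIS

Every replication uses fresh, independent noise. Fix $B,\sigma>0$.

**Assumption 1** $EZ(u)=\theta+b(u)$, where $\theta\in\mathbb R$ and $|b(u)|\le Bu$ for all $u>0$.

**Assumption 2** $\mathrm{Var}\,Z(u)\le\sigma^2u^{-a}$.

**Assumption 3** $Z(u)$ is normal with variance $\sigma^2u^{-a}$.

Assumption 1 follows from a bound on the Taylor remainder of $f$ at $x_0$. The bias and variance guarantees for Algorithm 1 use only Assumptions 1 and 2. Prices are defined over the models that satisfy Assumptions 1 and 3.

In a general *procedure*, processor $j$ chooses its $i$-th perturbation $u_{ji}$ as a function of its own earlier outputs and a common random seed $\zeta$. Different processors may use different rules. The profile is nonrandom and belongs to a known infinite set $\mathcal K\subseteq\mathbb Z_+^P\setminus\{0\}$. The final estimate is any function of the profile, the seed and all outputs. A procedure is *linear* if its perturbations are deterministic and its estimate is, for each profile, a deterministic affine function of the outputs.

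Fix $\eta\in(0,1/2)$ and let $z=\Phi^{-1}(1-\eta)$, where $\Phi$ is the standard normal distribution function. An estimate has *radius* $t$ if, in every model,

$$\mathbb P(\hat\theta\ge\theta+t)\le\eta\qquad\text{and}\qquad\mathbb P(\hat\theta\le\theta-t)\le\eta .$$

With a known budget $R$, the best radius and the best worst-case MSE of the traditional estimator are

$$r(R)=\min_{u>0}\Big\{Bu+\frac{z\sigma}{\sqrt{Ru^a}}\Big\},\qquad \mathrm{MSE}^*(R)=\min_{u>0}\Big\{B^2u^2+\frac{\sigma^2}{Ru^a}\Big\}.\tag{2}$$

We use these formulas for all real $R>0$. They are proportional to $R^{-1/m}$ and $R^{-2/m}$, and both minimizers have the form $dR^{-1/m}$.

The *price* $\kappa(\mathcal K)$ is the infimum of the $\kappa$ for which some procedure has radius $r(|n|/\kappa)$ at every $n\in\mathcal K$ with $|n|$ large enough. Requiring worst-case MSE at most $\mathrm{MSE}^*(|n|/\kappa)$ instead defines $\kappa_{\rm MSE}(\mathcal K)$. Requiring this of a linear procedure defines $\kappa_{\rm lin}(\mathcal K)$.

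Our bounds involve the *overlap function*

$$\omega(k)=\max_q\ \inf_{n\in\mathcal K}\ \sum_{j=1}^P\min\Big\{\frac{n_j}{|n|},\,kq_j\Big\},\qquad k\ge1,\tag{3}$$

where $q$ ranges over probability vectors. This is the fraction of the work sure to be covered by a forecast $q$ of the processors' shares, once the forecast is inflated $k$ times. It satisfies $1/P\le\omega(k)\le1$ and $\omega(k)\le k\omega(1)$.

### 3.1 Upper Bound

Call replication $(j,i)$ *well guessed* if $T_{ji}\le N\le WT_{ji}$.

**Lemma 1** For each $\varepsilon\in(0,1)$ there are $\rho$, $D$ and $C_\varepsilon$, depending only on $a$ and $\varepsilon$, with the following property. Let $W\ge1$, $\varphi\in(0,1]$ and

$$\kappa=(1+\varepsilon)c_a(\log W+C_\varepsilon)/\varphi .$$

Suppose that at least $\varphi N-P$ replications are well guessed, and that $N$ exceeds a threshold depending only on $a,\varepsilon,W,\varphi,P$. Then, under Assumptions 1 and 2, Algorithm 1 satisfies

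$$|E\hat\theta-\theta|\le Bu^*,\qquad\mathrm{Var}\,\hat\theta\le\frac{\sigma^2}{R(u^*)^a},$$

where $R=N/\kappa$ and $u^*=dR^{-1/m}$.

*Proof.* Summing geometric series over $l\ge1$ shows that, as $\tau\to0$,

$$\tau\sum_l\rho^{al}(1-\rho^l)\to\frac1{a(a+1)},\qquad \tau\sum_l\rho^{(a+1)l}(1-\rho^l)\to\frac1{(a+1)m},\qquad \tau\sum_l\rho^{al}(1-\rho^l)^2\to\frac2{a(a+1)m}.$$

Letting $D\to\infty$ and then $\tau\to0$ therefore gives $\mu\to a/m$ and $\nu/\tau\to2a(a+1)/m$. Hence we can fix $\rho$ and $D$ with

$$\nu(\mu/\rho)^a\le(1+\varepsilon/2)\,c_am\tau.\tag{4}$$

Put $C_\varepsilon=m\tau(D+1)$, so that $m\tau L\le\log W+C_\varepsilon$.

A well guessed replication has $s(T_{ji})\le s(N)\le s(T_{ji})+L-D$. Its window of $L$ levels thus contains all $D$ levels used in the output. Since the guesses are nondecreasing, the well guessed replications of a processor are consecutive, and every $L$ consecutive ones visit each of those $D$ levels once. Each such level therefore receives at least $n^*=(\varphi N-P)/L-P$ replications.

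The bias is at most $B\mu\rho^{s(N)}\le Bu^*$ in absolute value. Minimality of $s(N)$ gives $\mu\rho^{s(N)-1}>u^*$. Together with (4), this yields

$$\mathrm{Var}\,\hat\theta\le\frac{\sigma^2\nu\rho^{-as(N)}}{n^*}\le\frac{\sigma^2}{(u^*)^a}\cdot\frac{(1+\varepsilon/2)c_a(\log W+C_\varepsilon)}{\varphi N-P-PL}.$$

The last fraction is at most $\kappa/N$ for large $N$. □

**Theorem 1** (Attainable price)
For each $\varepsilon>0$ there is $C$, depending only on $a$ and $\varepsilon$, such that for every $P$, $\mathcal K$ and $k\ge1$, all three prices are at most

$$(1+\varepsilon)\,c_a\,\frac{\log(k/\omega(k))+C}{\omega(k)}.$$

*Proof.* Write $\omega=\omega(k)$ and let $q$ attain the maximum in (3). Use $T_{ji}=i/(kq_j)$ when $q_j>0$. The other processors use $T_{ji}=i$, and we do not count their replications as well guessed. Choose $\varepsilon'\in(0,1)$ with $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$, and let $W=k/(\varepsilon'\omega)$.

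Among the processors with $q_j>0$, the number of completed replications with $T_{ji}\le N$ is

$$\sum_j\min\{n_j,\lfloor kq_jN\rfloor\}\ge\omega N-P.$$

At most $\sum_jkq_jN/W=\varepsilon'\omega N$ of them have $WT_{ji}<N$. Apply Lemma 1 with $\varepsilon'$ and $\varphi=(1-\varepsilon')\omega$, choosing $d$ so that $u^*$ is the relevant minimizer in (2). The procedure is linear, and its estimate is normal under Assumption 3. This gives both the MSE and the radius guarantees. □

### 3.2 Lower Bound

We begin with a testing bound for adaptively chosen Gaussian observations.

**Lemma 2** Under $\mathbb P_\lambda$, let $X_i$ have conditional law $\mathcal N(\lambda\psi_i,1)$ given the past, for $i=1,\dots,N$, where $\psi_i$ is a function of $X_1,\dots,X_{i-1}$. Let $V=\sum_i\psi_i^2$. For every event $A$ and every $v>0$,

$$\tfrac12\big[\mathbb P_1(A^c)+\mathbb P_{-1}(A)\big]\ge\Phi(-\sqrt v)-e^{v/2}\,\mathbb P_0(V>v)^{1/2}.$$

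*Proof.* Replace $\psi_i$ by $\tilde\psi_i=\psi_i\mathbf 1\{\sum_{l\le i}\psi_l^2\le v\}$. Append one more observation, with $\tilde\psi_{N+1}$ chosen so that $\sum_{i\le N+1}\tilde\psi_i^2=v$. The resulting laws satisfy

$$\frac{d\tilde{\mathbb P}_\lambda}{d\tilde{\mathbb P}_0}=\exp(\lambda S-\lambda^2v/2),\qquad S=\sum_i\tilde\psi_iX_i .$$

This density integrates to one for every real $\lambda$. So $S$ is $\mathcal N(0,v)$ under $\tilde{\mathbb P}_0$ and $\mathcal N(\lambda v,v)$ under $\tilde{\mathbb P}_\lambda$. By the Neyman–Pearson lemma, every test between $\tilde{\mathbb P}_1$ and $\tilde{\mathbb P}_{-1}$ has average error at least $\Phi(-\sqrt v)$.

The original and modified laws of $(X_1,\dots,X_N)$ agree on $\{V\le v\}$, and they agree everywhere when $\lambda=0$. The Cauchy–Schwarz inequality gives $\tilde{\mathbb P}_{\pm1}(V>v)\le e^{v/2}\mathbb P_0(V>v)^{1/2}$, which proves the claim. □

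The next lemma says that a logarithmic price must be paid whenever the same replications have to serve totals of many different sizes.

**Lemma 3** There is a nonnegative sequence $\varepsilon_K\to0$, depending only on $a$ and $\eta$, with the following property for all large integers $K$. Let $K_0=\lceil\log^2K\rceil$, let $M$ be a positive integer, let $\alpha\ge0$, and let $(p_{ji})$ be a probability vector. Suppose that for each integer $k\in[K_0,K)$ there is a random pair of integer vectors $(n,\ell)$ with

$$|n|=kM,\qquad0\le\ell_j\le\min\{n_j,M\},\qquad\Pr(\ell_j\ge i)\le kMp_{ji}\ \ (i\ge1),\qquad E|n-\ell|\le\alpha kM.\tag{5}$$

If one procedure has radius $r(|n|/\kappa)$ at every profile that these pairs can produce, then

$$\frac1\kappa\le(1+\varepsilon_K)\Big(\frac1{c_a\log K}+\alpha\Big).$$

*Proof.* We may assume $\kappa\le c_a\log K$, since otherwise there is nothing to prove. Below, $o(1)$ refers to $K\to\infty$ and depends only on $a$ and $\eta$.

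*Step 1: the alternatives.* Fix $k$ and a realization of $(n,\ell)$. Put $R=kM/\kappa$ and $t_k=r(R)$. For $\lambda\in\{-1,0,1\}$, let $\mathbb P_\lambda$ be the model with

$$\theta=\lambda t_k,\qquad EZ(u)=\lambda(t_k-Bu)_+ .\tag{6}$$

These models satisfy Assumption 1. The standardized output $u^{a/2}Z(u)/\sigma$ is $\mathcal N(\lambda\psi(u),1)$, where $\psi(u)=u^{a/2}(t_k-Bu)_+/\sigma$. By (2), the maximum of $\psi^2$ is exactly $z^2/R$. Hence

$$\psi(u)^2=\frac{z^2\kappa}{kM}\,g\Big(\frac{Bu}{t_k}\Big),\qquad g(y)=\frac{m^m}{4a^a}\,y^a(1-y)_+^2 .$$

The function $g$ is unimodal with maximum one, and

$$m\int_0^\infty g(y)\,\frac{dy}y=\frac{m^m}{4a^a}\cdot\frac2{a(a+1)}=\frac1{c_a}.\tag{7}$$

By the radius guarantee, the event $A=\{\hat\theta>0\}$ has $\mathbb P_1(A^c)\le\eta$ and $\mathbb P_{-1}(A)\le\eta$.

*Step 2: the information required.* Let $V_j=\sum_{i\le\ell_j}\psi(u_{ji})^2$. The sum of $\psi(u_{ji})^2$ over all completed replications is at most

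$$V'=\sum_jV_j+\frac{z^2\kappa}{kM}\,|n-\ell| .$$

Under $\mathbb P_0$ and given the seed $\zeta$, the $V_j$ are independent, because the processors do not communicate. Each lies in $[0,\beta]$, where $\beta=z^2c_a/\log K\ge z^2\kappa/k$. Writing $\bar v=E_0[V'\mid\zeta]$, we get $\mathrm{Var}_0(V'\mid\zeta)\le\beta\bar v$.

Condition on $\zeta$ and list the outputs processor by processor. Apply Lemma 2 with $v=\bar v+\beta^{1/4}$, and use Chebyshev's inequality. The conditional average error of $A$ is at least

$$\Phi\big(-(\bar v+\beta^{1/4})^{1/2}\big)-e^{(\bar v+\beta^{1/4})/2}\beta^{1/4}\bar v^{1/2}.$$

For $\bar v\le\frac14\log(1/\beta)$ this is $\Phi(-\sqrt{\bar v})-o(1)$, uniformly. For larger $\bar v$, the quantity $\Phi(-\sqrt{\bar v})$ is itself $o(1)$. So the conditional error is always at least $\Phi(-\sqrt{\bar v})-o(1)$.

The map $v\mapsto\Phi(-\sqrt v)$ is convex. Averaging over $\zeta$ gives $\eta\ge\Phi(-\sqrt{E_0V'})-o(1)$, and thus $E_0V'\ge(1-o(1))z^2$. Now average over $(n,\ell)$ and use (5) to obtain

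$$\frac{1-o(1)}\kappa\le\sum_{j,i}p_{ji}\,E_0\,g\Big(\frac{Bu_{ji}}{t_k}\Big)+\alpha.\tag{8}$$

*Step 3: summing over totals.* The law of $u_{ji}$ under $\mathbb P_0$ depends on neither $k$ nor the profile, while $t_k$ is proportional to $k^{-1/m}$. For any $y>0$, the function $x\mapsto g(yx^{1/m})$ has total variation two. Comparison with an integral and (7) give

$$\sum_{k=K_0}^{K-1}\log\Big(1+\frac1k\Big)\,g(yk^{1/m})\le\int_0^\infty g(yx^{1/m})\frac{dx}x+\frac2{K_0}=\frac1{c_a}+\frac2{K_0}.$$

Multiply (8) by $\log(1+1/k)$ and sum over $k$. These weights add up to $\log(K/K_0)=(1-o(1))\log K$, and the lemma follows. □

The models (6) also show that our benchmark is exact. With a known budget $R$ and $t<r(R)$ in place of $t_k$, every adaptive design has $V\le v$ for a constant $v<z^2$. By Lemma 2, no procedure has radius $t$.

For central differences, (6) comes from $f(x_0+x)=\lambda x(t_k-Bx^2)_+$ with independent $\mathcal N(0,2\sigma^2)$ noise. This function is odd in $x$, is a polynomial near $x_0$, and has Taylor remainder at most $B|x|^3$. The sum $Y(x_0+\delta)+Y(x_0-\delta)$ is then pure noise independent of $Z$, so the lower bounds persist if both outputs are recorded. For forward differences, our lower bounds concern procedures that use the quotient in (1).

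**Theorem 2** (Unavoidable price)
Let $\mathcal K$ be closed under addition. For every integer $K$ above a threshold depending only on $a$ and $\eta$,

$$\frac1{\kappa(\mathcal K)}\le(1+\varepsilon_K)\Big(\frac1{c_a\log K}+\omega(K)\Big).$$

*Proof.* Fix $\alpha>\omega(K)$. For a finitely supported law $\pi$ on $\mathcal K$, define

$$F(q,\pi)=E_\pi\sum_j\min\{n_j/|n|,\,Kq_j\}.$$

This is continuous and concave in $q$, which ranges over a compact convex set, and affine in $\pi$. For such functions $\max_q\inf_\pi F=\inf_\pi\max_qF$ (Fan 1953). Hence some $\pi$ has $F(q,\pi)\le\alpha$ for every $q$.

Replace the profiles in the support of $\pi$ by integer multiples with a common total $M$, which may be arbitrarily large. Let $n^1,n^2,\dots$ be independent draws from $\pi$, and set

$$q_j=\frac{En^1_j}M,\qquad p_{ji}=\frac{\Pr(n_j^1\ge i)}M .$$

Both are probability vectors. For each $k<K$, take $n=n^1+\dots+n^k\in\mathcal K$ and $\ell_j=\max_{l\le k}n_j^l$.

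The first two conditions in (5) are clear, and the third is a union bound. For the fourth, every summand other than a largest one is at most the sum of the others, so

$$n_j-\ell_j\le\sum_{l=1}^k\min\Big\{n_j^l,\sum_{l'\ne l}n_j^{l'}\Big\}.$$

Conditioning on $n^l$ and applying Jensen's inequality gives

$$E|n-\ell|\le k\,E\sum_j\min\{n_j^1,KMq_j\}=kM\,F(q,\pi)\le\alpha kM.$$

For any $\kappa>\kappa(\mathcal K)$, some procedure meets the radius requirement of Lemma 3 once $M$ is large. Apply the lemma, and let $\kappa\downarrow\kappa(\mathcal K)$ and $\alpha\downarrow\omega(K)$. □

**Proposition 1** (Transfer to MSE)
If $z^2=2/a$, then $\kappa_{\rm lin}\ge\kappa$. For every $\eta$, we have $\kappa_{\rm lin}\ge\kappa_{\rm MSE}\ge c'\kappa$, where $c'>0$ depends only on $a$ and $\eta$.

*Proof.* A linear estimate with finite worst-case MSE is normal, with a standard deviation $\varsigma>0$ that is the same in all models. If its worst-case bias is $\bar b$, it has radius

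$$\bar b+z\varsigma\le\{(1+z^2)(\bar b^2+\varsigma^2)\}^{1/2}.$$

When $z^2=2/a$, both first-order conditions in (2) read $\sigma(Ru^a)^{-1/2}=zBu$. Thus $r(R)^2=(1+z^2)\,\mathrm{MSE}^*(R)$, which gives the first claim.

For the second, Markov's inequality shows that an estimate with MSE at most $\mathrm{MSE}^*(R)$ has radius $(\mathrm{MSE}^*(R)/\eta)^{1/2}$. By (2), this equals $r(c'R)$ for a constant $c'=c'(a,\eta)$. □

We can now say exactly when the single-processor conclusion survives.

**Corollary 1** (Bounded price)
Along any sequence of sets $\mathcal K$ closed under addition, with any numbers of processors, each of the three prices is bounded if and only if $\omega(1)$ is bounded away from zero.

*Proof.* Sufficiency is Theorem 1 with $k=1$. If $\omega(1)\to0$ along a subsequence, then $\omega(K)\le K\omega(1)\to0$ for each fixed $K$. Theorem 2, with $K$ arbitrarily large, gives $\kappa\to\infty$ along that subsequence. Proposition 1 covers the other two prices. □

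Since $1-\sum_j\min\{x_j,q_j\}$ is the total variation distance between $x$ and $q$, the condition says that all possible shares $n/|n|$ lie in one ball whose radius is bounded away from one.

## 4 CASE STUDY

We say that the price is *asymptotic to* $X$ if $\kappa/X\to1$ for every fixed $\eta$, $\kappa_{\rm lin}/X\to1$, and $\kappa_{\rm MSE}=\Theta(X)$. By Proposition 1, lower bounds need only be proved for $\kappa$.

### 4.1 Interruption Patterns

**Theorem 3** (Sharp prices)

1. If all profiles are possible, the price is asymptotic to $c_a\log P$ as $P\to\infty$.
2. If $\mathcal K$ consists of the profiles with $n_1\ge\dots\ge n_P$, the price is asymptotic to $c_a\log\log P$ as $P\to\infty$.
3. If $\mathcal K$ consists of the profiles with $\max_jn_j\le H\min_jn_j$, for an integer $H$, the price is asymptotic to $c_a\log Q$ as $Q=\min\{H,P\}\to\infty$.

*Proof.* Let $\Lambda$ be $\log P$, $\log\log P$ and $\log Q$ in the three cases.

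If $n_j/|n|\le y_j$ throughout $\mathcal K$, then taking $q=y/|y|$ shows that $\omega(|y|)=1$. (This is the normalization used by Shtarkov (1987) in universal coding.) We may take $y_j=1$, $y_j=1/j$ and $y_j=Q/P$, respectively. In each case $\log|y|\sim\Lambda$, so Theorem 1 gives the upper bound.

All three sets are closed under addition. By Theorem 2, it remains to find $K$ with $\log K\sim\Lambda$ and $\omega(K)=O(\Lambda^{-2})$. Fix any $q$.

In case 1, take $K=\lfloor P/\Lambda^2\rfloor$ and give all the work to a processor with $q_j\le1/P$. The sum in (3) is at most $K/P\le\Lambda^{-2}$.

In case 2, let $A=\lceil\Lambda^2\rceil$, $J=\lfloor\log P/\log A\rfloor$ and $K=\lfloor J/A\rfloor$. For some $l\in\{1,\dots,J\}$, the processors with $A^{l-1}<j\le A^l$ have total $q$-mass at most $1/J$. Give equal work to the first $A^l$ processors and none to the rest. The sum in (3) is at most $1/A+K/J\le2\Lambda^{-2}$.

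In case 3, let $K=\lfloor Q/\Lambda^4\rfloor$ and $J=\lceil\Lambda^2P/Q\rceil$. The $J$ processors with the smallest $q_j$ have total mass at most $J/P\le2\Lambda^2/Q$. Give them $H$ replications each, and give one to every other processor. The others then do at most a fraction $P/(JH)\le\Lambda^{-2}$ of the work. The sum in (3) is at most $\Lambda^{-2}+2K\Lambda^2/Q\le3\Lambda^{-2}$. □

Case 2 covers identical machines that are preempted in a known order. Processor $j$ then uses the guess $ij/\sum_{l\le P}l^{-1}$. Knowing the order reduces the price exponentially, but does not make it bounded.

### 4.2 Progress Reports

We now allow limited communication. Fix an integer $H\ge2$. Immediately after its replications numbered $1,H,H^2,\dots$, a processor posts its count on a shared board and reads the latest counts of all processors. No outputs are posted.

An *execution* consists of a profile and an ordering of these reports. It is arbitrary but nonrandom. We define prices as before, with executions in place of profiles. Perturbations, including those of a linear procedure, may now also depend on the counts read. Proposition 1 is unchanged.

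**Theorem 4** (Price with progress reports)
For fixed $H$, all three prices are bounded uniformly in $P$. As $\min\{H,P\}\to\infty$, the price is asymptotic to $c_a\log\min\{H,P\}$.

*Proof.* Let $T_{j1}=1$. For $i\ge2$, let $T_{ji}$ be the board total at the latest report of processor $j$ before replication $i$. These guesses are nondecreasing and at most $N$. Take $W=H/\varepsilon$ with $\varepsilon\in(0,1)$.

For large $N$, consider the last report at which the board total is below $N/W$, and let $y_j$ be the counts then on the board. A replication with $i\ge2$ and $T_{ji}<N/W$ took its guess from a report made no later than this one, so $i\le Hy_j$. There are at most $H\sum_jy_j<\varepsilon N$ such replications. Hence at least $(1-\varepsilon)N-P$ replications are well guessed. Lemma 1 bounds the prices by

$$\frac{1+\varepsilon}{1-\varepsilon}\,c_a\big(\log(H/\varepsilon)+C_\varepsilon\big).$$

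Ignoring the board gives the bound $(1+o(1))c_a\log P$ of Theorem 3. This proves the upper bounds.

For the lower bound, let $K=\min\{H-1,P\}$, let $n_0$ be a large power of $H$, and put $M=Kn_0$. First, processors $1,\dots,K$ complete $n_0$ replications each, in a fixed order, and the others never start. Then a uniformly random set of $k-1$ of these processors complete $M$ more each, again in a fixed order.

Since $n_0+M\le Hn_0$, no processor reports again before finishing. The readings on which the perturbations are based are therefore the same in all these executions, and on them the procedure acts as one without communication.

Set $\ell_j=M$ for the selected processors and $\ell_j=0$ for the rest. Then $|n|=kM$ and $|n-\ell|=M$. Conditions (5) hold with $\alpha=1/K_0$ and with $p_{ji}=1/(KM)$ for $j\le K$, $i\le M$. Lemma 3 gives $\kappa\ge(1-o(1))c_a\log K$. □

In particular, $H=2$ restores a bounded price, and a processor that completes $n_j\ge1$ replications then makes only $1+\lfloor\log_2n_j\rfloor$ reports.

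### 4.3 Averaging the Recursions

The most direct parallel form of the method of Duplay, Lam, and Zhang (2018) runs

$$\theta_{j,i}=(1-\gamma_{ji})\theta_{j,i-1}+\gamma_{ji}Z(u_{ji})$$

on each processor and reports a convex combination of the final iterates. We allow any deterministic initial values, step sizes $\gamma_{ji}\in[0,1]$ and perturbations $u_{ji}$, which may all depend on $j$ and $P$. The combination weights may be any function of the profile.

**Theorem 5** (Price of averaging)
If all profiles are possible and there is no communication, the best MSE price within this class is $\Theta(P^{a/m})$, with constants depending only on $a$.

*Proof.* Rescale $u$ and $Z$ so that $B=\sigma=1$. Write $\lesssim$ for inequality up to a constant depending on $a$.

Suppose that price $\kappa$ is attained, and let processor $j$ alone complete a large number $n_0$ of replications. Since $\theta$ is unrestricted, a finite worst-case MSE forces the initial values to have weight zero. The estimate is therefore $\theta_{j,n_0}=\sum_i\xi_iZ(u_{ji})$, with $\xi_i\ge0$ and $\sum_i\xi_i=1$. Put

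$$b_j=\sum_i\xi_iu_{ji},\qquad v_j=\sum_i\xi_i^2u_{ji}^{-a}.$$

The guarantee gives $v_j\lesssim(\kappa/n_0)^{2/m}$. By Hölder's inequality,

$$1=\sum_i(\xi_iu_{ji})^{a/m}(\xi_i^2u_{ji}^{-a})^{1/m}\le(b_j^av_jn_0)^{1/m}.$$

Thus $n_0^{-1/m}\kappa^{-2/(am)}\lesssim b_j$ for every $j$.

Now let every processor complete $n_0$ replications, and take $b(u)=u$. Any convex combination of the iterates has bias at least $\min_jb_j$. The guarantee then requires

$$n_0^{-1/m}\kappa^{-2/(am)}\lesssim\Big(\frac{\kappa}{Pn_0}\Big)^{1/m},$$

which is $P^{a/m}\lesssim\kappa$.

Conversely, take $\gamma_{ji}=1/i$, weights $n_j/N$, and $u_{ji}=(hi)^{-1/m}$ with $h=P^{2/m}$. By concavity, the absolute bias is

$$\lesssim\frac{h^{-1/m}}N\sum_jn_j^{1-1/m}\le\Big(\frac P{hN}\Big)^{1/m}=\Big(\frac{P^{a/m}}N\Big)^{1/m}.$$

The variance is at most $(hN)^{a/m}/N=(P^{a/m}/N)^{2/m}$. The price is therefore $O(P^{a/m})$. □
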